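# Undecidability and Universality of the Stability Region for Shared FIFO Queues over Three-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wireless networks in which each node keeps a single First-In, First-Out (FIFO) queue. Routes are fixed and have three hops, arrivals are i.i.d., and a node can send one packet and receive one packet per slot. With per-flow queues and reliable links, the stability region is the polytope on which no node is overloaded. We show that with FIFO queues, every nonempty effectively closed subset of a cube occurs as a section of the stability region of some such network. The section lies on the boundary of the per-flow polytope. Consequently, for one fixed network, no algorithm decides whether a given rational traffic pattern can be served with 100% throughput. No finite formula built from polynomials, exponentials and logarithms describes that network's region. With flow control, one flow per source and independent ON/OFF links, it is also undecidable whether FIFO queues attain the per-flow optimum of a weighted logarithmic utility. These results cover all scheduling policies. They concern exact questions, and we do not settle whether the region can be approximated.

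## I. Introduction

Wireless traffic is often carried by relays that are too simple to keep a queue for every flow. Much of network control theory assumes such queues. Under that assumption the stability region is a polytope, backpressure achieves it [2], and backpressure with flow control maximizes utility over it [3].

Zhou, Seferoglu and Koyuncu [1] asked what becomes of this theory when flows share FIFO queues. They characterized the region of a one-hop network under policies that see only which queues can transmit. They found that it can be non-convex, and they optimized utility over a convex inner bound. The natural goal is a similar description for multi-hop networks and arbitrary policies. The following example shows the difficulty.

*Example 1:* Two relays each forward traffic at rate $1/2$ to receiver $A$ and at rate $1/2$ to receiver $B$. They can transmit together only if their head-of-line (HOL) packets have different receivers. At full throughput, the word in $\{A,B\}$ that passes through one queue must therefore be almost the complement of the other. A constraint on rates has become a constraint on words, and in a multi-hop network the scheduler writes these words at earlier hops. $\Box$

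Queues also connect different times. A queue that is read and written once per slot, with backlog $w$, connects slot $t$ to slot $t-w$. Two queues with backlogs $1$ and $w$ arrange the slots in a grid, on which one could try to impose a tiling problem. However, the scheduler chooses the backlogs. It can let them drift, and it can waste any vanishing fraction of the slots. Our main idea is that one random packet order, copied through the network, forces every nearly lossless schedule to respect the grid.

Our contributions, for the three-hop model of Section II, are as follows.

- We show that sections of the FIFO stability region realize every nonempty effectively closed subset of a cube, such as the Cantor set or a rescaled Mandelbrot set. The links are reliable, and only one source carries several flows.
- We obtain a fixed network whose stability region is undecidable and has no finite description by polynomials, exponentials and logarithms.
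- We show that flow control does not remove the difficulty. For a fixed network with independent ON/OFF links, it is undecidable whether FIFO queues lose any weighted logarithmic utility.

Section II describes the model. Section III treats the stability region, and Section IV treats flow control. Section V discusses related work, and Section VI concludes. The constructions are in the appendices.

## II. System Model

*Wireless Network Setup:* A *three-hop network* has finitely many nodes in four layers: sources, first relays, second relays and destinations. Each of finitely many flows $k$ has a fixed route through one node of each layer. Every source and relay has one FIFO queue of unlimited size, initially empty.

*Channel Model:* In each slot, a node may send its HOL packet to the next node on that packet's route. No two packets may be sent to the same node, and there is no other interference. A relay may send and receive in the same slot, and a packet received in slot $t$ can leave from slot $t+1$ onward. The network is thus equivalent to three input-queued crossbar switches in series. Links are always ON, except in Section IV.

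*Flow Rates:* In each slot at most one packet arrives at each source, and a packet of flow $k$ arrives with probability $\lambda_k$. Arrivals are independent across slots and sources. The *load* of a node is the total rate of the flows that use it.

*Policies and Stability:* A policy may be randomized, and may use $\lambda$ and the whole history, including the contents of all queues. Let $Q(t)$ be the total backlog. The vector $\lambda$ is *stabilizable* if some policy gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E[Q(t)]<\infty .$$
The stability region $\Lambda$ is the closure of the set of stabilizable vectors. We write $\Lambda_{\rm pf}$ for the corresponding region with per-flow queues. For always-ON links, $\Lambda_{\rm pf}$ consists of the vectors under which every load is at most one [2].

We will use the fact that a valid schedule remains valid if some packets are omitted together with all their transmissions.

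## III. Stability Region

### A. Main Result

A set $C\subseteq[0,1]^d$ is *effectively closed* if an algorithm can list open rational boxes whose union is $\mathbb R^d\setminus C$.

**Theorem 1.** *Let $C\subseteq[0,1]^d$ be nonempty and effectively closed. There are a three-hop network with always-ON links and an injective affine map $x\mapsto\lambda(x)$, with rational coefficients, from $[0,1]^d$ into the boundary of $\Lambda_{\rm pf}$, such that:*

1. *if $x\in C$, then $\rho\lambda(x)$ is stabilizable for every $\rho\in(0,1)$;*
2. *if $x\notin C$, then $\lambda(x)\notin\Lambda$.*

*In particular, $\lambda(x)\in\Lambda$ if and only if $x\in C$. Only one source carries more than one flow.*

**Corollary 1.** *There is a three-hop network with always-ON links that has the following properties.*

1. *No algorithm decides, given a rational $\lambda$, whether $\lambda\in\Lambda$. No algorithm decides whether $\rho\lambda$ is stabilizable for all $\rho\in(0,1)$.*
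2. *$\Lambda$ is not defined by any finite formula built from real constants, arithmetic, $\exp$, $\log$, inequalities, Boolean operations and quantifiers over the reals.*

*Proof:* Let $C$ consist of $0$, a middle-thirds Cantor set in $[3/4,1]$, and the points $2^{-e}$, $e\ge1$, for which Turing machine $e$ does not halt on empty input. This set is effectively closed. By Theorem 1, either question at $\lambda(2^{-e})$ decides the halting problem. By Wilkie's theorem [18], a set defined as in part 2 meets every line segment in finitely many points and intervals. The set $C$ is not of that form. $\blacksquare$

Part 2 excludes linear programs, as well as descriptions like that of [1], which use rational inequalities and finitely many scheduling probabilities.

### B. FIFO Queues and Random Words

From now on, a set, word or map on $[T]=\{1,\dots,T\}$ stands for a sequence of such objects with $T=T_n\to\infty$. A set has *density* $\delta$ if its size is $\delta T+o(T)$, and is *null* if it has density zero. Equalities, inclusions and disjointness are understood up to null sets.

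A *near-shift* is a strictly increasing map into $[T]$ that is defined on all of $[T]$ except a null set. Compositions and inverses of near-shifts are near-shifts. They preserve densities, unions and complements. If a FIFO relay receives and transmits in almost every slot, then the map from arrival slots to departure slots is a near-shift.

Let $\operatorname{mov}(f)$ be the set of $t$ at which $f(t)$ is defined and differs from $t$. Let $\pi$ be a law on a finite alphabet $\Gamma$. A word $r\in\Gamma^T$ is *$\pi$-typical* if, for every near-shift $f$ and all $a,b\in\Gamma$,
$$\bigl|\{t\in\operatorname{mov}(f): r_t=a,\ r_{f(t)}=b\}\bigr|=\pi(a)\pi(b)\,|\operatorname{mov}(f)|+o(T).\tag{1}$$
Taking $f(t)=t+1$ shows that $R_a=\{t:r_t=a\}$ has density $\pi(a)$. Appending or removing $o(T)$ final letters preserves typicality.

The next lemma is a form of the self-matching property of random strings [13].

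**Lemma 1.**

*(a) For each $\pi$ and $T$ there is a set $G(\pi,T)\subseteq\Gamma^T$ whose probability under i.i.d. letters of law $\pi$ is at least $1-2|\Gamma|^2(T+1)e^{-\sqrt T/2}$. If $\pi_n\to\pi$, any sequence of words from $G(\pi_n,T_n)$ is $\pi$-typical.*

*(b) Let $r$ be $\pi$-typical, with $\pi$ strictly positive and $|\Gamma|\ge2$. Let $f,g$ be near-shifts. If $fR_a\cap gR_b$ is null for some letters $a,b$, then $f=g$. In particular, $f=g$ if $r_{f(t)}=r_{g(t)}$ for almost all $t$.*

*Proof:* (a) There are $\binom Ti^2\le e^{2TH(i/T)}$ increasing partial maps that are undefined at exactly $i$ points, where $H$ is the binary entropy in nats. For each map, the count in (1) has mean $\pi(a)\pi(b)|\operatorname{mov}(f)|$. Changing one letter changes the count by at most two. By McDiarmid's inequality [19], a deviation of at least $\varepsilon T$ has probability at most $2e^{-\varepsilon^2T/2}$.

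Let $G(\pi,T)$ be the event that all deviations are smaller than $\varepsilon_iT$, where $\varepsilon_i=2\sqrt{H(i/T)}+T^{-1/4}$. A union bound gives the stated probability. Typicality follows because $\varepsilon_i\to0$ when $i=o(T)$.

(b) Put $h=g^{-1}f$. If $r_t=a$ and $r_{h(t)}=b$, then $f(t)\in fR_a\cap gR_b$. Hence (1) makes $\operatorname{mov}(h)$ null. For the last claim, apply this to $f^{-1}R_a$ and $g^{-1}R_b$ with $a\ne b$. $\blacksquare$

By the Borel–Cantelli lemma, the prefixes of an infinite i.i.d. word are almost surely typical.

### C. Programs

We pass from networks to sets through an intermediate object. A *program* consists of:

- a finite set $A$ of *actions*;
- onto maps $g_j:A\to\Sigma_j$ for $0\le j\le J$, with $|\Sigma_0|\ge2$;
- disjoint pairs $(j,j')$ of indices from $\{1,\dots,J\}$, called *registers*, with $\Sigma_j=\Sigma_{j'}$.

Action $a$ consumes the input letter $g_0(a)$. It writes $g_j(a)$ to register $(j,j')$ and reads $g_{j'}(a)$ from it.

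A *profile* $\mu$ gives a strictly positive law $\mu_j$ on each $\Sigma_j$, with $\mu_j=\mu_{j'}$ for every register. A *$\mu$-run* on a word $\sigma\in\Sigma_0^L$, where $L\to\infty$, is a word $(a_t)\in A^L$ such that:

- **(R1)** $g_0(a_t)=\sigma_t$ for almost all $t$;
- **(R2)** the set $\{t:g_j(a_t)=c\}$ has density $\mu_j(c)$ for all $j$ and $c$;
- **(R3)** each register $(j,j')$ has a near-shift $f$ with $g_{j'}(a_t)=g_j(a_{f(t)})$ for almost all $t$.

The run is *causal* if these near-shifts can be chosen with $f(t)\le t$.

**Proposition 1.** *For every program there are a three-hop network with always-ON links and a rational affine map $\mu\mapsto\lambda[\mu]$ from profiles into the boundary of $\Lambda_{\rm pf}$, such that:*

*(i) if $\lambda[\mu]\in\Lambda$, then some $\mu_0$-typical word has a $\mu$-run;*

*(ii) if every $\mu_0$-typical word has a causal $\mu$-run, then $\rho\lambda[\mu]$ is stabilizable for all $\rho\in(0,1)$.*

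*Only one source carries several flows, and their rates determine $\mu_0$.*

*Proof:* See Appendix A. $\blacksquare$

For $x\in[0,1]^d$, let $p_x$ be the law on $\{0,\dots,d\}$ with $p_x(i)=(1+x_i)/(4d)$ for $i\ge1$.

**Proposition 2.** *Let $C$ be as in Theorem 1. There is a program with $\Sigma_0=\{0,\dots,d\}$ and, for each $x\in[0,1]^d$ and each strictly positive law $\nu$ on $\Sigma_0$, a profile $\mu(x,\nu)$ with $\mu_0=\nu$, such that:*

*(i) if some $\nu$-typical word has a $\mu(x,\nu)$-run, then $x\in C$;*

*(ii) if $x\in C$, then every $\nu$-typical word has a causal $\mu(x,\nu)$-run.*

*The profile is a polynomial in $(x,\nu)$ with rational coefficients, and $\mu(x,p_x)$ is affine in $x$.*

*Proof:* See Appendix B. $\blacksquare$

*Proof of Theorem 1:* Apply Proposition 1 to the program of Proposition 2, and set $\lambda(x)=\lambda[\mu(x,p_x)]$. This map is affine and rational. It is injective because $p_x$ determines $x$. The two parts (ii) give claim 1, and the two parts (i) give claim 2. $\blacksquare$

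## IV. Flow Control and Scheduling

Theorem 1 uses the random order of packets at one source. A flow controller could choose that order. We now show that fading supplies the same randomness, even if each source has only one flow.

In this section each link is ON with its own probability, independently across links and slots. The scheduler sees the current link states and may use only ON links.

Let $\Lambda_{\rm fc}$ be the closure of the set of expected delivery rates over finite horizons, under all policies, when relays start empty and sources have unlimited supplies of packets. It contains the long-run rates of every flow control scheme. It also contains $\Lambda$, since a policy can simulate random arrivals. For positive weights $w$, define
$$U_w(\lambda)=\sum_k w_k\log\lambda_k .$$

**Theorem 2.** *There is a three-hop network, with one flow per source and independent ON/OFF links with rational probabilities, for which no algorithm decides, given positive rational weights $w$, whether*
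$$\max_{\lambda\in\Lambda_{\rm fc}}U_w(\lambda)=\max_{\lambda\in\Lambda_{\rm pf}}U_w(\lambda).$$
*The same holds with $\Lambda$ in place of $\Lambda_{\rm fc}$.*

*Proof:* See Appendix C. $\blacksquare$

## V. Related Work

Karol, Hluchyj and Morgan [4] found the throughput $2-\sqrt2$ of a large FIFO switch under uniform traffic, and [1] studied HOL blocking on a shared wireless medium. If the scheduling constraints do not depend on which packet is at the head of a queue, as with per-link queues, then FIFO service loses no throughput on fixed routes [5]. If service is a controlled finite Markov chain, the region is described by stationary distributions [6]. Corollary 1 shows that no such finite description covers shared FIFO queues over three hops.

Gamarnik [7] and Gamarnik and Katz [8] proved that stability under a *given* priority policy is undecidable. In those results the prescribed policy carries out the computation. We ask whether *any* policy is stable, so our construction must withstand a scheduler that tries to evade it. Optimal control of certain queueing networks is EXP-complete [9]. Undecidability is also known for network coding, where the proof in [10] uses tilings, and uncomputability is known for information-theoretic capacities; see [11] and its references. Our nodes only forward packets.

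FIFO channels can simulate Turing machines when every step is executed exactly [12], whereas a stability region is insensitive to rare errors. The use of random strings to control insertions and deletions comes from Haeupler and Shahrasbi [13]. We use the tiling simulation theorem of [15], [16], which strengthens a theorem of Hochman [14]. Chazottes, Gambaudo, Hochman and Ugalde [17] used it to realize effective convex sets by pattern frequencies, and the first step of Appendix B follows their idea. The new steps here are to force a grid on arbitrary schedules, to do so with receiver collisions alone, and to obtain non-convex sections.

## VI. Conclusion

In three-hop networks with one FIFO queue per node, the stability region can have any nonempty effectively closed subset of a cube as a section. Exact membership is undecidable. With ON/OFF links, so is the question of whether FIFO queues lose utility. A general decidable theory must therefore restrict the network or the policy, or use bounds as in [1].

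Our networks are very large, and the hard traffic patterns saturate some nodes. We do not know whether two hops suffice, or whether an algorithm can approximate the largest stabilizable load to any prescribed accuracy.

## Appendix A: Proof of Proposition 1

### A.1 The Network

Put $m=|A|\ge2$ and $\omega=1/(3m)$. Let $\Gamma$ be the disjoint union of $\Sigma_0$, $A$ and $\{*\}$. We call these *work*, *test* and *spare* letters. Test letters will synchronize different queues. Spare letters will allow all actions to be used equally often. Define
$$\pi(\ell)=\omega\mu_0(\ell)\ \ (\ell\in\Sigma_0),\qquad \pi(a)=\omega/m\ \ (a\in A),\qquad \pi(*)=1-2\omega,$$
and put $\eta_{j,c}=\omega|g_j^{-1}(c)|/m$.

Below, any node of a route that we do not name is used by that flow alone. To *split* a flow is to replace it by several flows with the same total rate, each with its own source.

*Lines.* A line makes many copies of one binary word. A line of rate $\delta$ has first relays $u_0,\dots,u_N$, second relays $o_0,\dots,o_N$, and these flows:

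- a *0-flow* of rate $1-\delta$ through $u_i$ and $o_i$, for $0\le i\le N$;
- a *1-flow* of rate $\delta$ through $u_{i-1}$ and $o_i$, for $1\le i\le N$;
- an *entry flow* of rate $\delta$ through $o_0$, and an *exit flow* of rate $\delta$ through $u_N$.

All these relays have load one. We call $o_1,\dots,o_N$ the *taps*. Every use of a tap below takes a new one, and $N$ is the number used. The network has the following lines.

| Line | One for each | Rate |
|---|---|---|
| $R_\ell$ | $\ell\in\Gamma$ | $\pi(\ell)$ |
| $Y_a$ | $a\in A$ | $1/m$ |
| $X_{j,c}$ | $j\ge1,\ c\in\Sigma_j$ | $\omega\mu_j(c)+\eta_{j,c}$ |
| $Z_q$ | register $q$ | $\omega$ |

*The shared source.* The entry flows of all lines $R_\ell$ start at one source and use one first relay $u^*$. The packets of this source spell a word $r$ over $\Gamma$.

*Checks.* The check $V\perp V'$ takes one tap of each of the lines $V$ and $V'$, and gives their 1-flows a common new destination. The check $V\subseteq V'$ does the same with the 1-flow at the first tap and the 0-flow at the second. We install the inclusion checks
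$$R_a\subseteq Y_a,\qquad R_a\subseteq X_{j,g_j(a)},\qquad R_a\subseteq Z_q$$
for all $a\in A$, $j\ge1$ and $q$. We also install:

- $Y_a\perp Y_{a'}$ for $a\ne a'$;
- $Y_a\perp R_\ell$ for work letters $\ell\ne g_0(a)$;
- $Y_a\perp X_{j,c}$ for $c\ne g_j(a)$;
- $X_{j,c}\perp R_*$ for all $j,c$;
- $Z_q\perp R_\ell$ for $\ell\notin A$.

*Registers.* Each register $q=(j,j')$ has a first relay $E_q$, a second relay $O_q$, a destination $D_q$, and destinations $D_{q,c}$ for $c\in\Sigma_j$. They are connected as follows.

- The entry flows of the lines $X_{j,c}$ all use $E_q$.
- The exit flow of $X_{j,c}$ is split. Rate $\omega\mu_j(c)$ goes through $O_q$ to $D_{q,c}$. Rate $\eta_{j,c}$ goes through the relay $o_0$ of $Z_q$. These last flows have total rate $\omega$, and together they serve as the entry flow of $Z_q$.
- For each $c$, one tap of $X_{j',c}$ sends its 1-flow to $D_q$ and its 0-flow to $D_{q,c}$.
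- The 1-flow at one tap of $Z_q$ is split, with rate $\eta_{j',c}$ going to $D_{q,c}$.

This defines $\lambda[\mu]$. All its entries are positive and are rational affine functions of $\mu$.

Each $D_{q,c}$ has load one, because $\mu_j=\mu_{j'}$. The shared source and $u^*$ also have load one, while $E_q,O_q,D_q$ have load at most $2\omega$. In an inclusion check, the first line has no larger rate than the second. Every line other than $R_*$ has rate at most $1/2$, and lines checked against $R_*$ have rate at most $2\omega$. Thus no load exceeds one, and $\lambda[\mu]$ is on the boundary of $\Lambda_{\rm pf}$.

### A.2 Proof of Part (i)

*Step 0: choosing schedules.* Let $\lambda=\lambda[\mu]\in\Lambda$, and take stabilizable vectors $\lambda^n\to\lambda$. For each $n$, a stable policy keeps $E[Q(T)]$ bounded along arbitrarily large times $T$. We can therefore choose $T=T_n\ge n$ and an outcome for which:

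- $Q(T)\le T/n$, and the number of arrivals of each flow $k$ is within $T/n$ of $\lambda^n_kT$;
- the first $T$ letters of the shared source, and its first $\lfloor\omega T\rfloor$ work letters, lie in the sets of Lemma 1(a) for their respective laws.

Along these schedules, every flow makes $\lambda_kT+o(T)$ transmissions on each hop. The word $r\in\Gamma^T$ is $\pi$-typical, and its subword $\sigma$ of work letters is $\mu_0$-typical. Every relay or destination of load one receives in almost every slot, and every such relay transmits in almost every slot.

*Step 1: lines copy words.* For a line $V$, let $S_V$ be the set of slots in which its relay $o_0$ receives an entry packet. Since $o_0$ receives exactly one packet in almost every slot, $u_0$ sends its 0-packets exactly outside $S_V$. Since $u_0$ transmits in almost every slot, it sends its 1-packets exactly on $S_V$. Repeating this argument along the line shows that every tap receives 1-packets exactly on $S_V$, and that $u_N$ sends exit packets exactly on $S_V$.

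By the FIFO rule, each tap sends its 1-packets on the image of $S_V$ under a near-shift, and its 0-packets on the complement. Different taps may have different near-shifts.

*Step 2: aligning the lines.* We give each line $V$ a set, also written $V$, which is an image of $S_V$ under a near-shift. For $R_\ell$ we take $\{t:r_t=\ell\}$. This is allowed because $u^*$ sends the letters of $r$ in order and transmits in almost every slot.

For any other line $V$, choose one check $R_a\subseteq V$. Its destination accepts only one packet per slot. Hence there are near-shifts $f,g$ for which $fR_a$ is disjoint from the complement of $gS_V$. Define $V=f^{-1}gS_V$, so that $R_a\subseteq V$.

Now every line contains some set $R_\ell$. Lemma 1(b) gives the following rule for any two lines and any near-shifts $f,g$:
$$fV\cap gV'\text{ is null}\quad\Longrightarrow\quad f=g\ \text{ and }\ V\cap V'\text{ is null}.\tag{2}$$
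In particular, every check $V\perp V'$ makes the sets $V$ and $V'$ disjoint.

*Step 3: reading the actions.* The sets $Y_a$ are disjoint and have density $1/m$ each. Almost every $t$ therefore has a unique action $a_t$ with $t\in Y_{a_t}$; choose the remaining $a_t$ arbitrarily. We have $a_t=r_t$ at test letters, and $g_0(a_t)=r_t$ at work letters.

The checks give $X_{j,c}\subseteq\{t:r_t\ne *,\ g_j(a_t)=c\}$ and $Z_q\subseteq\{t:r_t\in A\}$. For fixed $j$ the sets $X_{j,c}$ have total density $2\omega$, and $Z_q$ has density $\omega$. Both inclusions are therefore equalities:
$$\begin{aligned}
R_\ell&=\{t:r_t=\ell\}, & X_{j,c}&=\{t:r_t\ne *,\ g_j(a_t)=c\},\\
Y_a&=\{t:a_t=a\}, & Z_q&=\{t:r_t\in A\}.
\end{aligned}\tag{3}$$

Let $W$ be the set of work positions. The set $\{t\in W:g_j(a_t)=c\}$ is $X_{j,c}$ with its test positions removed, and those have density $\eta_{j,c}$. It thus has density $\omega\mu_j(c)$. Hence $(a_t)_{t\in W}$, numbered consecutively, satisfies (R1) and (R2) on $\sigma$.

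*Step 4: the word written to a register.* Fix $q=(j,j')$. Since $E_q$ sends at most one packet per slot, the sets $S_{X_{j,c}}$ are disjoint. By (2), there is one near-shift $f$ with $S_{X_{j,c}}=fX_{j,c}$ for all $c$.

Entry packets of $Z_q$ are exit packets of these lines. So $S_{Z_q}$ is disjoint from $fR_*$, and (2) gives $S_{Z_q}=fZ_q$. In a slot of $fX_{j,c}$, the line $X_{j,c}$ is the only one of these lines that sends an exit packet. That packet enters $Z_q$ if the slot lies in $fZ_q$, and enters $O_q$ otherwise. Thus $O_q$ receives packets for $D_{q,c}$ exactly on $f(X_{j,c}\cap W)$.

*Step 5: the word read from a register.* Consider the taps of the lines $X_{j',c}$ that feed $D_q$. They send their 1-packets in disjoint sets of slots. By (2), these sets are $hX_{j',c}$ for one near-shift $h$.

In a slot of $hR_*$, every $D_{q,c}$ is occupied by a 0-packet, so the split tap of $Z_q$ cannot send a 1-packet. By (2), this tap sends its 1-packets exactly on $hZ_q$.

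Outside $hX_{j',c}$, the destination $D_{q,c}$ is occupied by a 0-packet. In a slot of $hX_{j',c}$, it is the only destination $D_{q,c'}$ that is not so occupied. If the slot also lies in $hZ_q$, the packet from the tap of $Z_q$ must go there. Otherwise $D_{q,c}$, having load one, must receive from $O_q$. Thus $O_q$ sends packets to $D_{q,c}$ exactly on $h(X_{j',c}\cap W)$.

Combining Steps 4 and 5, for almost every $t\in W$ the packet leaving $O_q$ in slot $h(t)$ arrived in a slot $f(t')$, where $t'\in W$ and $g_j(a_{t'})=g_{j'}(a_t)$. By the FIFO rule, $t\mapsto t'$ is increasing. It is therefore a near-shift of the work positions, which proves (R3).

### A.3 Proof of Part (ii)

Fix $\rho\in(0,1)$ and use arrival rates $\rho\lambda$, where $\lambda=\lambda[\mu]$. Let $\Phi_F$ be the least time needed to deliver the packets that arrive in the first $F$ slots, when they all start at their sources. We first show that
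$$\limsup_{F\to\infty}\Phi_F/F\le\rho\quad\text{almost surely}.\tag{4}$$

Almost surely, the shared source holds a $\pi$-typical word $r$ of length $T=\rho F+o(F)$, its work subword is $\mu_0$-typical, and every flow has $\lambda_kT+o(T)$ packets.

*Choosing actions.* Place a causal run on the work positions. After changing $o(T)$ actions and shrinking the domains of its near-shifts, we may assume that (R1) holds everywhere and that (R3) holds wherever the near-shift is defined. At test positions put $a_t=r_t$.

So far, each action has been used at most $(\omega+\omega/m)T+o(T)$ times, and $\omega+\omega/m<1/m$. We can thus fill the spare positions so that every action has density $1/m$. The sets defined by (3) then have the rates of their lines as densities, and they satisfy every check exactly.

*The schedule.* For each $t\in[T]$, form a group of packets as follows.

- For each line $V$ with $t\notin V$, take one packet of each 0-flow.
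- For each line $V$ with $t\in V$, take an entry packet, one packet of each 1-flow, and an exit packet.
- For a register $q=(j,j')$ and a work position $t$, the exit packet of $X_{j,g_j(a_t)}$ is one that goes to $O_q$.
- At a test position, that exit packet is instead the entry packet of $Z_q$. The 1-packet at the split tap of $Z_q$ is then one addressed to $D_{q,g_{j'}(a_t)}$.

The packets of group $t$ make their three hops in slots $t$, $t+1$ and $t+2$, with one exception. If the near-shift of register $q$ maps work position $t$ to $t'\le t$, then the packet that group $t'$ placed in $O_q$ leaves in slot $t+2$. Packets for $O_q$ that get no departure slot in this way are omitted.

Each relay of a line handles exactly one packet per group. Every other relay and every source handles at most one. The destination of a check has no collision, because the check holds. The destination $D_q$ receives at most one packet per group. In slot $t+2$, the destination $D_{q,c}$ receives a 0-packet if $t\notin X_{j',c}$. If $t\in X_{j',c}$, it receives only from the tap of $Z_q$ at a test position, and only from $O_q$ at a work position.

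The shared source sends its packets in order. The relay $O_q$ does so because the near-shift is increasing. All other relays forward each packet in the next slot. The schedule is therefore valid.

It carries $\lambda_kT+o(T)$ packets of each flow. Omit scheduled packets that are not present, and deliver the $o(T)$ unscheduled packets one at a time at the end. This takes $T+o(T)$ slots in total and proves (4).

*The policy.* Any packet can be delivered alone in three slots, so $\Phi_F/F$ is bounded by a constant. By (4) and Fatou's lemma, $E[\Phi_F]<F$ for some $F$.

Divide the arrivals into frames of $F$ slots. Deliver completed frames one after another, each in minimum time. Later packets wait behind earlier ones at the sources and cause no blocking. The frames form a single-server queue with interarrival time $F$ and bounded i.i.d. service times of mean less than $F$. Its expected length is bounded, and so is $E[Q(t)]$. $\blacksquare$

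## Appendix B: Proof of Proposition 2

### B.1 A Tile Set

A *tile set* is a finite set $\Theta$ with a horizontal and a vertical adjacency relation. We use the following theorem of [15], [16], also stated in [17, Theorem 11]. The form below follows by the usual recoding of blocks as tiles.

**Simulation theorem.** *Let $\Delta$ be finite, and let $\Omega\subseteq\Delta^{\mathbb Z}$ be the set of sequences that avoid a recursively enumerable list of words. There are a tile set $\Theta$ and a map $z:\Theta\to\Delta$ such that the images of the tilings of $\mathbb Z^2$ are exactly the arrays whose rows all equal one element of $\Omega$.*

Define
$$\varphi(x)=1-\|p_x\|_2^2,\qquad \hat x=\bigl(p_x(1),\dots,p_x(d),\varphi(x)\bigr)\in(0,1)^{d+1}.$$
The function $\varphi$ is strictly concave.

Take $\Delta=\{0,1\}^{d+1}$. Forbid a word $(v_1,\dots,v_M)$ unless some $c\in C$ satisfies
$$\Bigl\|\sum_{i=1}^M v_i-M\hat c\Bigr\|_\infty\le1.\tag{5}$$
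The points $c\in[0,1]^d$ satisfying (5) form a compact set defined by rational polynomial inequalities. This set misses $C$ exactly when finitely many of the boxes listed for $C$ cover it. Each such covering is decidable by Tarski's decision procedure for the real field. The forbidden words are therefore recursively enumerable.

For $c\in C$, the sequence $v_i=\lfloor(i+1)\hat c\rfloor-\lfloor i\hat c\rfloor$, with floors taken coordinatewise, avoids all forbidden words.

Let $\Theta$ and $z$ be given by the simulation theorem. By adding a bit that alternates between columns, we may assume that no tile is horizontally adjacent to itself.

### B.2 The Program

A *cell* is an element $b=(\tau,s_0,s_1,s_2)$ of $B=\Theta\times\Sigma_0^3$. It records a tile, its own input letter, and the input letters of its left and lower neighbors. Identify $B$ with a cyclic group.

An action consists of three cells $b,b_1,b_2$, three *keys* $\kappa,\kappa_1,\kappa_2\in B$, and two bits $\beta,\beta'$, subject to:

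- **(A1)** $\tau(b_1)$ may lie to the left of $\tau(b)$, and $\tau(b_2)$ may lie below $\tau(b)$;
- **(A2)** $s_1(b)=s_0(b_1)$, $\ s_2(b)=s_0(b_2)$, and $s_2(b_1)=s_1(b_2)$;
- **(A3)** $\beta+\beta'=z_{d+1}(\tau(b))+\mathbf 1[s_0(b)=s_1(b)]$.

The input map is $g_0=s_0(b)$. For each $i\in\{1,2\}$ there are two registers:

- the first writes $(s_0(b),\kappa)$ and reads $(s_0(b_i),\kappa_i)$;
- the second writes $(s_0(b),b+\kappa)$ and reads $(s_0(b_i),b_i+\kappa_i)$.

The key is a one-time pad. It lets us prescribe the register frequencies without knowing the tile frequencies.

The remaining maps $g_j$ are the bits $z_1(\tau(b)),\dots,z_d(\tau(b))$, $\beta$ and $\beta'$. The profile $\mu(x,\nu)$ prescribes:

- the law $\nu$ for the input;
- the product of $\nu$ and the uniform law on $B$ for every register;
- mean $p_x(i)$ for the bit $z_i(\tau(b))$, where $1\le i\le d$;
- mean $\bigl(\varphi(x)+\|\nu\|_2^2\bigr)/2$ for each of $\beta$ and $\beta'$.

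All these laws are strictly positive. When $\nu=p_x$, the last mean is $1/2$, so the profile is affine in $x$. The maps $g_j$ are onto because $C$ is nonempty and the runs built in B.4 use every symbol.

### B.3 Proof of Part (i)

Consider a run on a $\nu$-typical word $\sigma$. Write $b(t)$, $b_i(t)$ and so on for the components of $a_t$, and put $\tau_t=\tau(b(t))$. All identities below hold for almost all $t$.

*The two registers of each direction are synchronized.* Let $f_i$ and $f_i'$ be their near-shifts. Comparing first coordinates gives
$$\sigma_{f_i(t)}=s_0(b_i(t))=\sigma_{f_i'(t)}.$$
By Lemma 1(b), $f_i=f_i'$. Subtracting the second coordinates then gives $b_i(t)=b(f_i(t))$.

*The two directions commute.* By (A2), $s_i(b(t))=\sigma_{f_i(t)}$. The last equation of (A2) now gives
$$\sigma_{f_2f_1(t)}=s_2(b_1(t))=s_1(b_2(t))=\sigma_{f_1f_2(t)}.$$
By Lemma 1(b) again, $f_1f_2=f_2f_1$.

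*The run contains large tiled squares.* Fix $N$. By (A1) and commutation, for almost every $t$ the array
$$(i,j)\longmapsto\tau_{f_1^{-i}f_2^{-j}(t)},\qquad |i|,|j|\le N,$$
obeys all adjacency rules. Only finitely many null sets are excluded here.

Now fix $M$. By compactness, we can choose $N\ge M$ so that in every such array the tiles at $(1,0),\dots,(M,0)$ form a pattern that occurs in a tiling of the plane. By (5), the average of $z$ over these tiles is within $1/M$, in the maximum norm, of $\hat C=\{\hat c:c\in C\}$.

Average this over $t$. Near-shifts preserve averages up to $o(1)$, so the mean of $z(\tau_t)$ is within $1/M+o(1)$ of the convex hull of $\hat C$.

*This mean tends to $\hat x$.* For the first $d$ coordinates, this is (R2). Since no tile is horizontally adjacent to itself, $f_1(t)\ne t$. By (1), the set $\{t:\sigma_t=\sigma_{f_1(t)}\}$ has density $\|\nu\|_2^2$. Averaging (A3) and using the prescribed means of $\beta$ and $\beta'$ shows that the last coordinate tends to $\varphi(x)$.

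The convex hull of $\hat C$ is compact and $M$ is arbitrary. Hence $\hat x=\sum_l\alpha_l\hat c_l$ is a finite convex combination, with $c_l\in C$ and $\alpha_l>0$. The first $d$ coordinates give $x=\sum_l\alpha_lc_l$. The last gives $\varphi(x)=\sum_l\alpha_l\varphi(c_l)$. Strict concavity forces $c_l=x$ for every $l$, so $x\in C$.

### B.4 Proof of Part (ii)

Let $x\in C$. Choose a tiling $(\tau_{i,j})$ with $z(\tau_{i,j})=\lfloor(i+1)\hat x\rfloor-\lfloor i\hat x\rfloor$.

Let $\sigma\in\Sigma_0^L$ be $\nu$-typical. Put $w=\lfloor\sqrt L\rfloor$ and write $t=1+i+wj$ with $0\le i<w$. For $i,j\ge1$ define
$$b(t)=(\tau_{i,j},\sigma_t,\sigma_{t-1},\sigma_{t-w}).$$
Along the successive occurrences of each value of $b(t)$, let $\kappa(t)$ cycle through $B$.

For $i,j\ge2$, let $a_t$ use the cells and keys of positions $t$, $t-1$ and $t-w$. Choose its bits by (A3), alternating between $(1,0)$ and $(0,1)$ when their sum is one. Choose the other $O(\sqrt L)$ actions arbitrarily.

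Conditions (A1)–(A3) and (R1) hold by construction. Condition (R3) holds with the causal near-shifts $t\mapsto t-1$ and $t\mapsto t-w$.

It remains to check (R2). Given $b(t)$, both $\kappa(t)$ and $b(t)+\kappa(t)$ are asymptotically uniform, so the registers have the prescribed frequencies. The mean of $z$ tends to $\hat x$. By (1), the set $\{t:\sigma_t=\sigma_{t-1}\}$ has density $\|\nu\|_2^2$. Hence the means of $\beta$ and $\beta'$ both tend to $(\varphi(x)+\|\nu\|_2^2)/2$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Take the set $C$ of Corollary 1, its program, and the network of Appendix A. Fix $\nu$ to be uniform, and now put $\lambda(x)=\lambda[\mu(x,\nu)]$. The law $\pi$ on $\Gamma$ is then rational and does not depend on $x$.

Number the letters of $\Gamma$ as $1,\dots,|\Gamma|$. Replace the shared source by one source for each letter $\ell$. Its link to $u^*$ is ON with probability
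$$\bar p_\ell=\pi(\ell)\Big/\sum_{i\ge\ell}\pi(i).$$
All other links are always ON. Let $r_t$ be the least letter whose link is ON in slot $t$. These letters are i.i.d. with law $\pi$.

*If $\lambda(x)\in\Lambda_{\rm fc}$, then $x\in C$.* For each $n$, take a finite-horizon policy whose expected delivery rates are within $1/n$ of $\lambda(x)$. Apply it independently to consecutive blocks of slots, each time starting from empty relays, and omit the packets that are not delivered within their block. The result is a valid schedule. It need not be causal, since Appendix A.2 does not use causality.

Take enough blocks, and apply the law of large numbers and Lemma 1(a). We obtain schedules with $\lambda_k(x)T+o(T)$ transmissions of each flow on each hop, for which $r$ and its work subword are typical.

In almost every slot, $u^*$ receives a packet from some source $\ell_t$, and necessarily $\ell_t\ge r_t$. The sequences $(\ell_t)$ and $(r_t)$ have the same limiting frequencies. Hence $\sum_t(\ell_t-r_t)=o(T)$, and $\ell_t=r_t$ for almost all $t$. By the FIFO rule at $u^*$, each $S_{R_\ell}$ is an image of $\{t:r_t=\ell\}$ under a near-shift.

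This is the only property of the shared source used in Steps 1–5 of Appendix A.2. Those steps give a run on a typical word, and Proposition 2 gives $x\in C$.

*If $x\in C$, then $\lambda(x)\in\Lambda$.* Let the arrival rates be $\rho\lambda(x)$, and choose $\rho<\rho'<1$. In each slot, independently with probability $\rho'$, serve source $r_t$. Count a dummy packet if that source is empty. Source $\ell$ is then a stable queue, with arrival rate $\rho\pi(\ell)$ and service rate $\rho'\pi(\ell)$.

Including dummies, $u^*$ receives exactly the arrival process that the shared source has at rates $\rho'\lambda(x)$. Add dummy arrivals at the other sources to raise their rates to $\rho'\lambda_k(x)$. Now follow the frame policy of Appendix A.3, with packets waiting at $u^*$ instead of at the shared source, and omit all dummy transmissions. The network is stable. Letting $\rho\to1$ gives $\lambda(x)\in\Lambda\subseteq\Lambda_{\rm fc}$.

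*Choosing the weights.* With per-flow queues, a rate vector lies in $\Lambda_{\rm pf}$ if a stationary randomized schedule offers every link a rate at least equal to its traffic [3]. This holds for every $\lambda(x)$. The links into $u^*$ are served by choosing source $r_t$. The other links are served by a Birkhoff–von Neumann decomposition, since no load exceeds one.

Let $n_k$ be the number of nodes on route $k$ that have load one under $\lambda(x)$. Every flow uses a relay of some line, so $n_k\ge1$. Put $w_k=n_k\lambda_k(x)$. For any $\lambda$ whose loads are at most one,
$$U_w(\lambda)-U_w(\lambda(x))=\sum_k n_k\lambda_k(x)\log\frac{\lambda_k}{\lambda_k(x)}\le\sum_k n_k\bigl(\lambda_k-\lambda_k(x)\bigr)\le0 .$$
The last inequality is the sum of the load constraints at the nodes saturated by $\lambda(x)$. The first inequality is strict unless $\lambda=\lambda(x)$.

The regions $\Lambda$, $\Lambda_{\rm fc}$ and $\Lambda_{\rm pf}$ are compact and satisfy the load constraints. The per-flow optimum is therefore $U_w(\lambda(x))$. Either FIFO region attains this value exactly when it contains $\lambda(x)$, that is, exactly when $x\in C$.

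For $x=2^{-e}$, the weights are rational and computable from $e$. Deciding whether the two optima are equal would thus decide whether machine $e$ halts. $\blacksquare$
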